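\documentclass[aps,pra,reprint,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}
\title{Efficient reversible catalysis and the existence of cryptography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming proved that a unitary and an exactly returned catalyst can turn one state into another, to any accuracy, precisely when entropy does not decrease. I determine when this remains true if the states, the catalyst and the unitary must have circuits of polynomial size. Entropy remains the only obstruction if and only if there are no EFI pairs, the primitive behind quantum bit commitment. If EFI pairs exist, some pair of states is connected in neither direction, so the comparison hypothesis of thermodynamics fails. For classical reversible circuits the same holds with one-way functions, and there is a dichotomy: either Shannon entropy alone decides which transitions are feasible, or the feasible transitions realize every finite partial order and no finite list of second laws describes them. For quantum machines I prove the latter conclusion under the stronger assumption of a quantum-secure pseudorandom generator. Accuracy is inverse polynomial, states may depend on logarithmic advice, and security is against polynomial-size circuits without quantum advice, for infinitely many sizes.
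\end{abstract}
\maketitle

Thermodynamics uses the second law in both directions. Entropy cannot decrease, and whatever this permits can be done by some machine that ends up as it started. Answering a conjecture of Boes \emph{et al.}~\cite{Boes}, Wilming derived the second direction from reversible microscopic dynamics \cite{Wilming}. Whenever $H(\rho')\geq H(\rho)$, some unitary on the system and a catalyst takes $\rho$ arbitrarily close to $\rho'$ and restores the marginal of the catalyst exactly. No bath and no outside randomness are needed. An exact version followed in Ref.~\cite{WilmingExact}.

The construction diagonalizes many copies of both states, and Appendix~B of Ref.~\cite{Wilming} points out that it is hard to compute. For a many-body system it gives no polynomial bound on the number of gates, even if both states are easy to prepare. Is entropy still the only constraint on machines that can be built and run with polynomial effort? If it is not, can some computational entropy take its place?

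That cryptography can get in the way is well known. One-way functions obstruct efficient reversible computation (see Ref.~\cite{Condon}), and complexity restrictions raise the cost of erasure \cite{Munson}. Arora \emph{et al.} study efficient work extraction with catalysts and obtain separations from assumptions such as quantum-secure pseudorandom permutations \cite{Arora}. The closest results in complexity theory concern compression. Its hardness characterizes one-way functions \cite{HLN}, and quantum compression reduces to Uhlmann transformations, whose hardness is tied to commitments \cite{Uhlmann}. Commitments are equivalent to EFI pairs \cite{BCQ}, which are in turn equivalent to single-copy pseudorandom states \cite{Cavalar}.

Here I show that cryptography is the \emph{only} thing that can get in the way. Efficient compression does not suffice for this. A quantum algorithm returns its workspace only approximately, and in a machine with no supply of clean qubits the errors accumulate. Its exactly stationary state could therefore be useless. The machine constructed below repairs its own workspace from the states it is fed. I also show that when entropy fails, no single quantity replaces it, and in the classical case no finite number of quantities does.

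\emph{Setting and main result.}
Logarithms are to base two, $H$ is the von Neumann entropy and $D$ is the trace distance. A circuit consists of arbitrary two-qubit gates, and its size counts gates and qubits. It prepares a state by acting on $\ket{0\cdots0}$ and discarding qubits. A \emph{test} is a circuit with ancillas followed by a one-qubit measurement. We identify it with its effect $M$ and call $|\Tr[M(\alpha-\beta)]|$ its advantage on $(\alpha,\beta)$.

\begin{definition}[Cost of a catalytic transition]
For states $\rho,\rho'$ of a system $S$ of $N$ qubits, $\cost_\epsilon(\rho\to\rho')$ is the least $s$ for which there are a state $\sigma$ on a system $C$ and a unitary circuit $U$ on $SC$ of size at most $s$ with
\begin{align}
\Tr_S[U(\rho\otimes\sigma)U^\dagger]&=\sigma,\\
D\big(\Tr_C[U(\rho\otimes\sigma)U^\dagger],\rho'\big)&\leq\epsilon,
\end{align}
and such that a circuit of size at most $s$ prepares a state $\epsilon$-close to $\sigma$. If there is no such $s$, the cost is infinite.
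\end{definition}

All ancillas of $U$ belong to $C$ and must be returned exactly.

A family $\rho=(\rho_n)$ is \emph{efficient} if a polynomial-time algorithm, given $1^n$ and $O(\log n)$ bits of advice, outputs a circuit with algebraic gates that prepares $\rho_n$. Families that we compare live on the same $N=N(n)$ qubits, and we often drop the index $n$. Let $I\subseteq\mathbb N$ be infinite. A transition $\rho\to\rho'$ is
\begin{itemize}
\item \emph{feasible on $I$} if, for every $c$, $\cost_{n^{-c}}(\rho_n\to\rho_n')$ is polynomially bounded for large $n\in I$;
\item \emph{blocked on $I$} if, for some $c$, this cost eventually exceeds every polynomial along $I$.
\end{itemize}
A transition is not feasible on $I$ exactly when it is blocked on an infinite subset of $I$. We write $\negl$ for a quantity that decays faster than every inverse polynomial.

An \emph{EFI pair} \cite{BCQ} consists of two families $\alpha^0,\alpha^1$ that are efficient without advice and satisfy $D(\alpha^0_n,\alpha^1_n)\geq1-2^{-n}$. It is \emph{secure on $I$} if all tests of polynomial size have negligible advantage on it along $I$. The choice $I=\mathbb N$ gives security for all sizes.

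\begin{theorem}[Efficient catalysis and EFI pairs]\label{thm:main}
For every infinite $I\subseteq\mathbb N$, these three statements are equivalent.
\begin{enumerate}[i)]
\item Some EFI pair is secure on $I$.
\item There are efficient families with $H(\rho_n)\leq H(\rho'_n)+\negl$ on $I$ for which $\rho\to\rho'$ is blocked on $I$.
\item There are efficient families for which $\rho\to\rho'$ and $\rho'\to\rho$ are both blocked on $I$.
\end{enumerate}
\end{theorem}

Subadditivity and the Fannes inequality show that every feasible transition obeys the entropy inequality in ii). Hence the absence of EFI pairs secure on any infinite set is equivalent to the efficient form of Wilming's theorem: for all efficient families and all infinite $I$,
\begin{equation}\label{eq:law}
\rho\to\rho'\text{ feasible}\iff H(\rho_n)\leq H(\rho_n')+\negl ,
\end{equation}
with both sides understood on $I$.

\emph{Relation to axiomatic thermodynamics.}
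Lieb and Yngvason construct entropy from the comparison hypothesis, which says that of any two states one is adiabatically accessible from the other \cite{LY}. Ref.~\cite{Wilming} supplies a microscopic counterpart of this hypothesis. One might expect efficient machines to obey it too, with a coarse-grained entropy in place of $H$. The equivalence of ii) and iii) excludes this. If efficient machines can compare all efficient states, then the order they induce is that of the von Neumann entropy.

\emph{Work extraction by efficient machines.}
Give the qubits the Hamiltonian $\mathsf H=\sum_j\proj1_j$. Unrestricted catalysis extracts the asymptotic ergotropy \cite{AF,Wilming}
\begin{equation}
\mathcal W(\rho)=\Tr[\rho\mathsf H]-Nh^{-1}\big(H(\rho)/N\big),
\end{equation}
where $h^{-1}:[0,1]\to[0,1/2]$ inverts the binary entropy.

\begin{corollary}
No EFI pair is secure on any infinite set if and only if the following holds. For every efficient $\rho$ and every $c$ there are states $\rho'_n$ such that, for large $n$, $\cost_{n^{-c}}(\rho_n\to\rho'_n)$ is polynomially bounded and $\Tr[(\rho_n-\rho_n')\mathsf H]\geq\mathcal W(\rho_n)-n^{-c}$.
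\end{corollary}
\begin{proof}
Take the Gibbs state of entropy $H(\rho)$ and round its excitation probability up to $O(\log n)$ binary digits. This is an efficient family, so \eqref{eq:law} gives one direction.

For the other, use the states $\rho,\tau$ of Eq.~\eqref{eq:rhotau} below and $\epsilon=n^{-c}$. Lemma~\ref{lem:apparent} gives a state $\omega$ with $H(\omega)\geq H(\rho)+6$ whose energy is within $3\epsilon N$ of that of $\rho'$. The function $h^{-1}$ is convex, vanishes at $0$, and satisfies $h^{-1}(x)\geq x^2/4$. The extracted work therefore falls short of $\mathcal W(\rho)$ by at least $Nh^{-1}(6/N)-3\epsilon N\geq9/N-3\epsilon N$. For large $c$ this exceeds $\epsilon$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.}
The obstruction is the easier direction. A machine has to respect the second law for every state that it cannot tell from its input.

\begin{lemma}[Apparent entropy does not decrease]\label{lem:apparent}
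Let $\cost_\epsilon(\rho\to\rho')\leq s$, and let $\rho$ and $\tau$ be prepared by circuits of size $s$. Suppose that no test of size $q+3s^2$ has advantage above $\epsilon/s$ on $(\rho,\tau)$. Then there is a state $\omega$ with $H(\omega)\geq H(\tau)-1$ such that every test of size $q$ has advantage at most $3\epsilon$ on $(\omega,\rho')$.
\end{lemma}
\begin{proof}
Start from the prepared approximation of $\sigma$ and run the machine on $s$ independent inputs. If the inputs are copies of $\rho$, every output is $2\epsilon$-close to $\rho'$, because the exact catalyst is restored after each run. If they are copies of $\tau$, let $\omega$ be the average of the $s$ output marginals. The catalyst has at most $s$ qubits, so subadditivity and concavity give $sH(\tau)\leq sH(\omega)+s$. Replacing one input $\rho$ by $\tau$ changes the acceptance probability of a size-$q$ test on any output by at most $\epsilon/s$.
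\end{proof}

We combine this with a consequence of data processing. If $0\leq M\leq\id$ and $\Tr M\leq2^b$ with $b\geq0$, then
\begin{equation}\label{eq:test}
H(\omega)\leq b+1+(1-\Tr[M\omega])N .
\end{equation}
Let $\Pi_k$ project all but the first $k$ qubits onto $\ket0$.

For i) $\Rightarrow$ iii), put $\bar\alpha=(\alpha^0+\alpha^1)/2$ and
\begin{equation}\label{eq:rhotau}
\rho=\Big(\frac12\sum_b\proj b\otimes\alpha^b\Big)^{\otimes8},\quad
\tau=\Big(\frac{\id}{2}\otimes\bar\alpha\Big)^{\otimes8}.
\end{equation}
Polynomial-size tests have negligible advantage on $(\rho,\tau)$ along $I$. Fano's inequality gives $H(\tau)\geq H(\rho)+7$ for large $n$. Take $k=\lceil H(\rho)\rceil+1$ as advice, let $\rho'=\Pi_k/2^k$, and let $\epsilon\leq1/(100N)$ be inverse polynomial. The transition $\rho'\to\rho$ is impossible at this accuracy, since it lowers the entropy by at least one bit. A machine of polynomial size for $\rho\to\rho'$ would give, by Lemma~\ref{lem:apparent} and \eqref{eq:test} with $M=\Pi_k$,
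\begin{equation}
H(\rho)+6\leq H(\omega)\leq k+1+3\epsilon N\leq H(\rho)+4
\end{equation}
for large $n\in I$. So both directions are blocked.

For iii) $\Rightarrow$ ii), use one more bit of advice to order the two states by entropy for each $n$.

The direction ii) $\Rightarrow$ i) needs control over the workspace. Let $U_r$ be unitaries indexed by a uniformly random bit string $r$ of polynomial length, the \emph{key}. Call them \emph{guarded} if there is a register $W$ of $w=\poly(n)$ qubits with the following property. For every $\eta>0$, a circuit of size $\poly(n,\log(1/\eta))$ implements
\begin{equation}\label{eq:guard}
\sum_r\proj r\otimes\big[U_r\otimes\proj0_W+\id\otimes(\id-\proj0_W)\big]
\end{equation}
up to $\eta$ in operator norm, is exactly block diagonal in $r$, and restores any further ancillas exactly. The point is that $w$ does not depend on $\eta$.

\begin{lemma}[Efficient majorization]\label{lem:major}
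Suppose that no EFI pair is secure on $I$. Let $\rho,\rho''$ be efficient, and let $\delta\leq1/n$ be inverse polynomial and efficiently computable. There is an infinite $J\subseteq I$ such that, for all $n\in J$ with $H(\rho'')\geq H(\rho)+3\delta$, there are $m=\poly(n)$ and guarded unitaries $U_r,U_r'$ on $m$ copies of $S$ with these properties.
\begin{enumerate}[a)]
\item The last qubit of $\E_r[U_r\rho^{\otimes m}U_r^\dagger]$ is $0$ with probability at least $3/4$.
\item $\E_r[U_r'U_r\rho^{\otimes m}U_r^\dagger U_r'^\dagger]$ is $O(\delta)$-close to $\rho''^{\otimes m}$.
\end{enumerate}
\end{lemma}

This is proved in Appendices~\ref{app:local} and~\ref{app:major}. The next lemma builds the catalyst. Its clock and buffer follow Refs.~\cite{Duan,Wilming}, and correlating the key with the buffer is the device of Wilming's classical proof. The new part is the counter in step~3.

\begin{lemma}[A self-repairing catalyst]\label{lem:machine}
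If $\rho$ is efficient and guarded unitaries satisfy a) and b), then $\cost_{O(\delta)}(\rho\to\rho'')\leq\poly(n)$.
\end{lemma}
\begin{proof}
Take an odd number $L$ of blocks of $m$ copies, with independent keys and one common register $W$. From now on $r$ denotes all the keys together. Call the last qubits of the blocks the \emph{voters}. Define an ideal cycle by four steps.
\begin{enumerate}
\item If $W=0$, apply $U_r$ to each block.
\item If $W\neq0$, either flip all voters or leave them. The choice is fixed once, so that on the input $\rho^{\otimes Lm}$ their majority becomes $1$ with probability $a\geq1/2$.
\item If the majority of the voters is $1$, add $1$ to $W$ modulo $2^w$.
\item If $W=0$, apply $U_r'$ to each block.
\end{enumerate}
Steps 2 and 3 are classical reversible logic and are implemented exactly. So a circuit of size $\poly(n,L,\log(1/\eta))$ implements, for each key, a unitary $V_r$ that is $\eta$-close to the ideal cycle. Put $\ell=Lm$. The channel that $V_r$ induces on $W$ with input $\rho^{\otimes\ell}$ has a fixed state $\xi_r$. Let $p_j=\bra j\xi_r\ket j$.

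Under the ideal cycle these populations would change to
\begin{equation}
p_j'=p_j(1-a_j)+p_{j-1}a_{j-1}.
\end{equation}
Here $a_j=a$ for $j\neq0$, and $a_0=a_0(r)$ is the probability of majority $1$ after step~1 when $W=0$. There is no interference term, because the two contributions have different majorities after step~3 and step~4 does not change the value of $W$. Since $\xi_r$ is fixed by the actual cycle, $\sum_j|p_j'-p_j|\leq2\eta$. Summing from $1$ to $j$ gives $p_ja\leq a_0+2\eta$ for every $j\neq0$. By a) and Hoeffding's inequality, $\E_ra_0\leq e^{-L/8}$. Therefore
\begin{equation}
\E_r[1-p_0]\leq2^{w+1}\big(e^{-L/8}+2\eta\big).
\end{equation}
Choose $L$ and $\log(1/\eta)$ of order $w+n$, so that this is at most $2^{-4n}$. On average over $r$, the state $\xi_r$ is then exponentially close to $\proj0$, and step~3 has an exponentially small effect. Let $\chi_r=V_r(\rho^{\otimes\ell}\otimes\xi_r)V_r^\dagger$. By b), each of the $\ell$ system marginals of $\E_r\chi_r$ is $O(\delta)$-close to $\rho''$.

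The catalyst consists of the keys, a clock $t\in\{1,\dots,\ell\}$, a buffer of $\ell$ slots, $W$, and the exactly restored ancillas, which we suppress. Its state is
\begin{equation}
\sigma=\E_r\,\frac1\ell\sum_{t=1}^{\ell}\proj{r,t}\otimes\rho^{\otimes(t-1)}\otimes\Tr_{1,\dots,t-1}[\chi_r].
\end{equation}
The machine swaps $S$ with slot $t$, applies $V_r$ if $t=\ell$, and advances the clock cyclically. After tracing out $S$, the term with $t<\ell$ becomes the term with $t+1$. For $t=\ell$ the swap leaves $\rho^{\otimes\ell}\otimes\xi_r$, which $V_r$ maps to $\chi_r$. So $\sigma$ is returned exactly, and the output is the average of the marginals above. Replacing $\xi_r$ by $\proj0$ gives an exponentially good approximation of $\sigma$ with a circuit of polynomial size.
\end{proof}

To finish, suppose that i) fails. Let $\rho,\rho'$ be efficient with $H(\rho)\leq H(\rho')+\negl$ on $I$, and fix $c$. Put
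\begin{equation}
\epsilon=2^{-\lceil(c+1)\log n\rceil},\quad
\rho''=(1-\epsilon)\rho'+\epsilon\frac{\id}{2^N},
\end{equation}
and $\delta=\epsilon^3/4$. Take $J$ from Lemma~\ref{lem:major} and a large $n\in J$. If $H(\rho)\geq N-\epsilon^2$, Pinsker's inequality puts both $\rho$ and $\rho'$ within $\epsilon$ of the maximally mixed state, and the identity is a suitable machine. Otherwise concavity gives $H(\rho'')\geq H(\rho)+\epsilon^3-\negl\geq H(\rho)+3\delta$, and Lemmas~\ref{lem:major} and~\ref{lem:machine} apply. In both cases $\cost_{n^{-c}}(\rho\to\rho')$ is polynomially bounded. As $c$ was arbitrary, the transition is not blocked on $I$. \qed

\emph{The classical case.}
Now let states be distributions on bit strings, sampled by Boolean circuits with fair coins. Machines consist of NOT, CNOT and Toffoli gates, and tests are Boolean circuits with coins. A \emph{one-way function secure on $I$} is a family $f_n$, computable in time $\poly(n)$, that polynomial-size circuits invert on a uniform input with negligible probability along $I$.

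\begin{theorem}\label{thm:classical}
For classical machines and every infinite $I$, statements ii) and iii) of Theorem~\ref{thm:main} are equivalent to each of these two.
\begin{enumerate}
\item[i$'$)] Some one-way function is secure on $I$.
\item[iv)] For every finite partial order $(P,\preceq)$ there are efficient families $\rho^a$, $a\in P$, such that $\rho^a\to\rho^b$ is feasible on $\mathbb N$ if $a\preceq b$, and blocked on $I$ otherwise.
\end{enumerate}
If some pseudorandom generator is secure on $I$ against quantum tests, then iv) also holds for quantum machines.
\end{theorem}

The proof is in Appendices~\ref{app:classical} and~\ref{app:orders}. Lemma~\ref{lem:apparent} provides a second law for every test size $q$, including sizes far beyond that of the machine. The work lies in showing that a single one-way function, of unknown and possibly barely superpolynomial hardness, makes arbitrarily many of these laws independent.

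Say that \emph{$k$ second laws suffice} if there are maps $F_1,\dots,F_k$ from efficient families to real sequences such that, for every infinite $J$, a transition $\rho\to\rho'$ is feasible on $J$ exactly when $F_l(\rho)_n\leq F_l(\rho')_n+\negl$ on $J$ for all $l$. The $F_l$ need not be additive, continuous or computable.

\begin{corollary}[One second law or infinitely many]
For classical machines, Shannon entropy suffices if no one-way function is secure on any infinite set. Otherwise no finite number of second laws suffices. The same negative conclusion holds for quantum machines if a pseudorandom generator is quantum-secure on some infinite set.
\end{corollary}
\begin{proof}
The first claim follows as \eqref{eq:law} did. For the others, suppose that $k$ laws suffice. By iv) there are families $a_1,\dots,a_{k+1}$ and $b_1,\dots,b_{k+1}$ such that $a_i\to b_j$ is feasible for $i\neq j$ and blocked on $I$ for $i=j$. Passing to subsets $k+1$ times, we find an infinite $J\subseteq I$ on which each $a_i\to b_i$ violates some fixed law by an inverse polynomial. Two indices $i\neq j$ violate the same law $F$. Then $F(a_i)+F(a_j)$ exceeds $F(b_i)+F(b_j)$ by an inverse polynomial on $J$. This contradicts the feasibility of $a_i\to b_j$ and $a_j\to b_i$.
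\end{proof}

\emph{Conclusion and open problems.}
For machines of polynomial size, the sufficiency of the second law, the comparison hypothesis and the attainability of the ergotropy stand or fall together, and they fall exactly when EFI pairs exist. Classically, the number of second laws is one or infinite.

Three questions remain. First, I have not derived iv) from EFI pairs alone. If EFI pairs exist but quantum-secure pseudorandom generators do not, the results here only exclude a single law. Second, if the cryptography withstands quantum advice, the negative results hold for arbitrary catalysts of polynomially many qubits, since $\sigma$ can serve as advice in Lemma~\ref{lem:apparent}. I do not know the converse, because an attack may use up its advice. Third, the machines constructed here are non-uniform, and it would be useful to have a uniform version.

\appendix

\section{Local maps in the absence of EFI pairs}\label{app:local}

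Call an operator \emph{$s$-simple} if it equals $a\bra0V\ket0$, where $0\leq a\leq s$, $V$ is a circuit of size at most $s$, and $\ket0$ is the state of its ancillas. A test of size $s$ is $O(s)$-simple. The following operations increase $s$ at most polynomially: adjoints, sums and products of two operators, scalar factors of modulus at most $s$, and partial matrix elements between vectors prepared by circuits of size $s$.

We use Hamiltonian simulation in this form \cite{GSLW}. If $X$ is Hermitian and $s$-simple, then for real $\theta$ and $0<\eta<1$ there is a circuit $V$ of size $\poly(s,|\theta|,\log(1/\eta))$, with $s+O(1)$ ancillas, such that
\begin{equation}\label{eq:sim}
\big\|V(\id\otimes\ket0)-e^{-i\theta X}\otimes\ket0\big\|\leq\eta .
\end{equation}
It acts on the system only through the circuit for $X$, its inverse and their controlled versions.

The first lemma is a form of the quantum XOR lemma, which is due to Bostanci, Qian, Spooner and Yuen \cite{BQSY}. The form needed here has a short direct proof.

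\begin{lemma}[From a parity to a single sign]\label{lem:xor}
Let $\omega_\pm$ be prepared by circuits of size $s$, and put $\Delta=(\omega_+-\omega_-)/2$. Let $t\leq s$, and let $X$ be Hermitian and $s$-simple with $\|X\|\leq1$ and $|\Tr[X\Delta^{\otimes t}]|\geq1/s$. Then some Hermitian $\poly(s)$-simple $Y$ satisfies
\begin{equation}\label{eq:xor}
\frac12\sum_\pm\Tr\big[\omega_\pm(Y\mp\id)^2\big]\leq s^{2/t}-1+\frac1s .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar\omega=(\omega_++\omega_-)/2$. Purify it by a vector $\phi$ that records the sign, and let $Z$ be the sign observable on the purifying side. Then $\Tr[O\Delta]=\bra\phi O\otimes Z\ket\phi$, and the left side of \eqref{eq:xor} is $\|(Y-Z)\phi\|^2$.

Let $X_i$ be the operator on the first $i$ copies obtained by contracting the other $t-i$ copies of $X$ with $\Delta$. It is Hermitian, $\poly(s)$-simple, and has norm at most $1$. Starting from $v_0=1$, define states
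\begin{equation}
v_i=\frac1T\int_0^T e^{-i\theta X_i}(v_{i-1}\otimes\bar\omega)e^{i\theta X_i}\,d\theta .
\end{equation}
Integration gives $\|[v_i,X_i]\|_1\leq2/T$. Also
\begin{equation}
p_i:=\Tr[v_iX_i^2]=\Tr[(v_{i-1}\otimes\bar\omega)X_i^2],
\end{equation}
with $p_0\geq s^{-2}$ and $p_t\leq1$.

On copy $i$ define $Y_i=\Tr_{1,\dots,i-1}[v_{i-1}X_{i-1}X_i]$. Then $\Tr[Y_i\Delta]=p_{i-1}$. If $\ket v$ purifies $v_{i-1}$, then $Y_i=\bra vX_{i-1}X_i\ket v$, so the Cauchy--Schwarz inequality gives $\|Y_i\phi\|^2\leq p_{i-1}p_i$. Hence
\begin{equation}
0\leq\|(Y_i/p_{i-1}-Z)\phi\|^2\leq p_i/p_{i-1}-1 .
\end{equation}
In particular all $p_i\geq s^{-2}$. Choose $i$ with $p_i/p_{i-1}\leq s^{2/t}$. The difference $Y_i-Y_i^\dagger$ is the partial trace of $[v_{i-1},X_{i-1}]X_i$, so its norm is at most $2/T$.

Take $T$ to be a large polynomial in $s$. By discretizing the times and using \eqref{eq:sim}, a circuit of size $\poly(s)$ prepares $v_{i-1}$ to any prescribed inverse polynomial accuracy, since the costs and errors of the successive steps only add. Let $Y$ be the Hermitian part of $Y_i/p_{i-1}$, formed with this approximation. The two changes add at most $1/s$ to the bound.
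\end{proof}

The next lemma uses the duality between swapping and distinguishing \cite{AAS}, and the combiner idea of Ref.~\cite{HKNY} to deal with advice. Compare Ref.~\cite{Uhlmann}.

\begin{lemma}[Local maps]\label{lem:local}
Suppose that no EFI pair is secure on $I$. Let a polynomial-time algorithm output, on input $1^n$, a list of pairs of circuits preparing vectors $\psi_0,\psi_1$ on registers $AB$. Call a pair valid if its two marginals on $A$ are $2^{-n}$-close. Let $\delta$ be inverse polynomial. Then, for infinitely many $n\in I$, every valid pair admits a $\poly(n)$-simple operator $O$ on $B$ with
\begin{equation}\label{eq:local}
\|O\psi_0-\psi_1\|\leq\delta,\qquad\|O^\dagger\psi_1-\psi_0\|\leq\delta .
\end{equation}
\end{lemma}
\begin{proof}
We use two operations on pairs of states given by circuits.

The \emph{dual} of a pair on $A$, with purifications $\psi_0,\psi_1$, is the pair of marginals of $\phi_\pm=(\psi_0\ket0\pm\psi_1\ket1)/\sqrt2$ after tracing out $A$. Its trace distance is $\|\Tr_A\ket{\psi_0}\bra{\psi_1}\|_1$. By Uhlmann's theorem this is the root fidelity $F$ of the original pair.

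The \emph{parity} of several pairs chooses uniform signs with a prescribed product and prepares the corresponding tensor product. Its half-difference is the tensor product of the half-differences, so trace distances multiply.

Take a polynomial $t\geq n/\delta^2$. For each entry of the list, let $\omega_\pm$ be the dual of its marginals on $A$. Let $\beta_\pm$ be the parity of $t$ copies of $\omega_\pm$, let $\hat\beta_\pm$ be the dual of $\beta_\pm$, and put $\gamma_\pm=\beta_\pm\otimes\hat\beta_\pm$. Since $D+F\geq1$, we have $D(\gamma_+,\gamma_-)\geq1/2$ whether or not the entry is valid. Take the parity, over the whole list, of the pairs $\gamma_\pm^{\otimes b}$. For a suitable polynomial $b$ its trace distance is at least $1-2^{-n}$, so it is an EFI pair. By assumption, a polynomial-size test has inverse polynomial advantage on it for infinitely many $n\in I$.

Fix a large such $n$ and a valid entry. Sample the other entries with random signs, and flip the answer of the test if their product is negative. This gives the same advantage on $\gamma_\pm^{\otimes b}$. Changing one copy at a time gives inverse polynomial advantage on $\gamma_\pm$. Validity implies $D(\beta_+,\beta_-)\geq1-t2^{-n}$, and hence $D(\hat\beta_+,\hat\beta_-)\leq(2t2^{-n})^{1/2}$. So a polynomial-size test has inverse polynomial advantage on $\beta_\pm$.

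Lemma~\ref{lem:xor} now applies with $t\leq s=\poly(n)$, and its bound is $O(t^{-1}\log n)=o(\delta^2)$. Thus $\|(Y\mp\id)\phi_\pm\|=o(\delta)$. Adding and subtracting shows that $Y$ exchanges $\psi_0\ket0$ and $\psi_1\ket1$ up to $o(\delta)$. Take $O=\bra1Y\ket0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:major}}\label{app:major}

Let $m=\lceil40n(N+2)^2/\delta^2\rceil$ and
\begin{equation}\label{eq:k}
k=\lceil m(H(\rho)+\delta)\rceil,\quad k'=\lfloor m(H(\rho'')-\delta)\rfloor .
\end{equation}
Then $k\leq k'\leq mN-m\delta$. For $m$ samples from an alphabet of size $2^N$, the surprisal deviates from its mean by $m\zeta$ or more with probability at most $2\cdot2^{-m\zeta^2/(2\log^2(2^N+3))}$, for $0\leq\zeta\leq N$ \cite{HR}. So, apart from a total weight $2\cdot2^{-5n}$, the eigenvalues of $\rho^{\otimes m}$ lie between $2^{-m(H(\rho)\pm\delta/2)}$. The same holds for $\rho''$.

\emph{Random measurements.}
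We need a standard calculation \cite{HOW}. Let a register of dimension $d$ be in a state $\varrho$, purified by $Q$. Apply a uniformly random Clifford unitary and project all but $\log K$ qubits onto a basis vector $y$. Let $X_y$ and $X_y'$ be the unnormalized marginals on the remaining qubits and on $Q$. They have the same nonzero eigenvalues, and their means are $\id/d$ and $(K/d)\varrho_Q$. Since the Clifford group is a 2-design,
\begin{align}
\E\,\Tr X_y^2&=\frac{K(d-K)+K(Kd-1)\Tr\varrho^2}{d(d^2-1)}\nonumber\\
&\leq\frac K{d^2}+\frac{K^2}{d^2}\Tr\varrho^2 .
\end{align}
Subtracting the squared means and passing to trace norms gives
\begin{align}
\E\sum_y\|X_y-\id/d\|_1&\leq\sqrt{K\,\Tr\varrho^2},\label{eq:dec1}\\
\E\sum_y\|X_y'-(K/d)\varrho_Q\|_1&\leq\sqrt{\mathrm{rank}(\varrho)/K}.\label{eq:dec2}
\end{align}
A uniform bit string $c$ efficiently specifies a Clifford unitary $V_c$ whose distribution is $2^{-2n}$-close to uniform \cite{KS}.

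\emph{Two valid pairs.}
With $\kappa=(c,y)$, we use pairs of the form
\begin{equation}
\psi_b=2^{-|\kappa|/2}\sum_\kappa\ket\kappa\ket\kappa\,\psi_{b,\kappa}.
\end{equation}
The register $B$ consists of one copy of $\kappa$ and the $m$ copies of $S$. The register $A$ consists of the other copy of $\kappa$ and a reference.

For the first pair, let $\psi$ be the purification of $\rho^{\otimes m}$ given by its circuit, and let $V_c$ act on the system. Put $\psi_{0,\kappa}=\psi$. Let $\psi_{1,\kappa}$ be $2^{|y|/2}\bra yV_c\psi$, with $k$ system qubits remaining, padded with zeros.

For the second pair, let $\psi''$ purify $\rho''^{\otimes m}$ with a reference of at least $mN$ qubits, and let $V_c$ act on the reference. Put $\psi_{0,\kappa}=2^{|y|/2}\bra yV_c\psi''$, with $k'$ reference qubits remaining. Let $\psi_{1,\kappa}$ be maximally entangled between these qubits and the first $k'$ system qubits, padded with zeros.

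All four vectors $\psi_b$ have circuits of polynomial size, because $y$ can be recorded coherently. Replace $\psi$ and $\psi''$ by their normalized typical parts, which changes them by $O(2^{-5n/2})$. The right side of \eqref{eq:dec2} for the first pair, and of \eqref{eq:dec1} for the second, is then $O(2^{-m\delta/4})$. So both pairs are valid for large $n$.

List these pairs for all advice strings and all values of $k$ and $k'$ between $0$ and $mN$. Lemma~\ref{lem:local} gives the set $J$ and, for each of our two pairs, an operator $O$ satisfying \eqref{eq:local}.

\emph{Guarded unitaries.}
We treat both pairs at once. Let $\Pi$ be $\Pi_k$ or $\Pi_{k'}$, so that $\Pi\psi_{1,\kappa}=\psi_{1,\kappa}$. The key consists of $\kappa$ and a uniformly random Pauli operator $P$ on the system. Norms below are root mean squares over the key.

Put $O_\kappa=\Pi\bra\kappa O\ket\kappa$. Projecting \eqref{eq:local} onto equal values of the two copies of $\kappa$ gives
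\begin{equation}
\|O_\kappa\psi_{0,\kappa}-\psi_{1,\kappa}\|\leq\delta,\quad
\|O_\kappa^\dagger\psi_{1,\kappa}-\psi_{0,\kappa}\|\leq\delta .
\end{equation}
Define
\begin{equation}
\Pi^P=P\Pi P^\dagger,\quad X=PO_\kappa(\id-\Pi^P)+\text{h.c.},
\end{equation}
and let $u=(\id-\Pi^P)\psi_{0,\kappa}$ and $v=P\psi_{1,\kappa}$. Since $\E_P\Pi^P\leq2^{-m\delta}\id$, the vector $u$ is exponentially close to $\psi_{0,\kappa}$. As $\|O_\kappa\|\leq\poly(n)$, both $\|Xu-v\|$ and $\|Xv-u\|$ are $O(\delta)$. So $u\pm v$ are approximate eigenvectors of $X$ with eigenvalues $\pm1$, and $\|e^{-i\pi X/2}u+iv\|=O(\delta)$.

The operator $X$ anticommutes with $\id-2\Pi^P$. Hence
\begin{align}
R&:=e^{-i\pi X/4}(\id-2\Pi^P)e^{i\pi X/4}\nonumber\\
&\phantom{:}=e^{-i\pi X/2}(\id-2\Pi^P),
\end{align}
and $P^\dagger R$ maps $\psi_{0,\kappa}$ to $-i\psi_{1,\kappa}$ with error $O(\delta)$.

To see that $P^\dagger R$ is guarded, note that $X$ is $\poly(n)$-simple by a circuit that uses the key only as a control. Indeed, $\bra\kappa O\ket\kappa$ is obtained by adding $\kappa$ to ancillas before and after the circuit for $O$. Let $V$ simulate $e^{-i\pi X/4}$ as in \eqref{eq:sim}, and let $W$ consist of all its ancillas. Their number does not depend on $\eta$. By \eqref{eq:sim},
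\begin{equation}
V\big(\id-2\Pi^P\otimes\proj0_W\big)V^\dagger
\end{equation}
is $4\eta$-close to $R\otimes\proj0_W+\id\otimes(\id-\proj0_W)$, whatever $V$ does when $W\neq0$. The reflection in the middle, and any Pauli operator conditioned on $W=0$, can be implemented exactly with exactly restored ancillas. So $P^\dagger R$ and its inverse $RP$ are guarded.

\emph{Composition.}
Let $U_r$ be $P^\dagger R$ for the first pair. It maps $\rho^{\otimes m}$ into the range of $\Pi_k$ except with average probability $O(\delta^2)$, which proves a). Let $U'_r$ be a uniformly random Pauli operator on the first $k'$ qubits, followed by $RP$ for the second pair. The three keys are independent. Since $k\leq k'$, the random Pauli operator produces $\Pi_{k'}/2^{k'}$ up to $O(\delta)$. This is the system marginal of $\psi_{1,\kappa}$ for the second pair. The last step maps it, up to $O(\delta)$, to the average system marginal of $\psi_{0,\kappa}$, which is $\rho''^{\otimes m}$. This proves b). \qed

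\section{Classical machines without one-way functions}\label{app:classical}

In Theorem~\ref{thm:classical}, iv) $\Rightarrow$ iii) is the case of two incomparable elements, and iii) $\Rightarrow$ ii) is as before. Here we prove ii) $\Rightarrow$ i$'$).

Suppose that no one-way function is secure on $I$. The reduction of Impagliazzo and Luby, combined with Yao's amplification \cite{IL}, gives the following. For every polynomial-time family $f_n$ and inverse polynomial $\delta$, and for infinitely many $n\in I$, a polynomial-size randomized circuit maps $f_n(e)$ to $\hat e$ so that $(f_n(e),\hat e)$ is $\delta$-close to $(f_n(e),e)$ for uniform $e$.

Take $\rho'',\delta,m,k,k'$ as before. Consider the function that uses its input to sample $x$ from $\rho^{\otimes m}$ and a uniform binary $k\times mN$ matrix $c$, and outputs $(c,cx)$. Consider also the same function for $\rho''$ and $k'$. Apply the result just quoted to the direct product of these functions over all advice strings and all $k,k'$. For each factor we obtain a circuit $\mathrm{Inv}$ such that $(c,cx,\mathrm{Inv}(c,cx))$ is $\delta$-close to $(c,cx,x)$.

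Make $c$ and the coins of $\mathrm{Inv}$ part of the key. For a fixed key, $g(x)=(cx,0\cdots0)$ is a bijection between
\begin{align}
\mathcal A&=\{x:\mathrm{Inv}(c,cx)=x\},\\
\mathcal B&=\{(u,0\cdots0):c\,\mathrm{Inv}(c,u)=u\}.
\end{align}
Both sets are efficiently recognizable, both have density at most $2^{-m\delta}$, and $g$ and $g^{-1}$ are efficient.

Add a uniform string $z$ to the key. Exchange $x$ and $g(x)\oplus z$ whenever $x\in\mathcal A$, $x\oplus z\notin\mathcal B$ and $g(x)\oplus z\notin\mathcal A$, and fix all other strings. These transpositions are disjoint, so they define an efficiently computable involution. It can be implemented in place with exactly restored ancillas \cite{Bennett}. Follow it by adding $z$. At any given $x\in\mathcal A$, the resulting permutation agrees with $g$ except with probability $2^{1-m\delta}$.

For $\rho$ and $k$, let $x'$ be an independent sample conditioned on $cx'=cx$. Then $x'\neq x$ requires that one of them is atypical or that $x$ collides with another typical string, which has exponentially small probability. Hence $x\in\mathcal A$ with probability $1-O(\delta)$, and the permutation leaves all but the first $k$ bits zero with probability $1-O(\delta)$.

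For $\rho''$ and $k'$, the leftover hash lemma shows that $(c,cx)$ is exponentially close to uniform. So for uniform $u$ the triple $(c,u,\mathrm{Inv}(c,u))$ is $O(\delta)$-close to $(c,cx,x)$. On average over the key, the inverse permutation therefore maps $(u,0\cdots0)$ to $\rho''^{\otimes m}$ up to $O(\delta)$.

Apply the first permutation, add a uniform key to the first $k'$ bits, and apply the inverse of the second. The clock and buffer of Lemma~\ref{lem:machine} turn this into a machine of polynomial size. Here $L=1$ and no register $W$ is needed. The last paragraph of the proof of Theorem~\ref{thm:main} then shows that ii) fails. \qed

\section{Realizing every finite partial order}\label{app:orders}

It remains to prove i$'$) $\Rightarrow$ iv) and its quantum version. A one-way function secure on $I$ yields a pseudorandom generator secure on $I$ \cite{HILL}. This is a polynomial-time map on seeds of polynomial length $\lambda=\lambda(n)\geq n$, with a longer output that polynomial-size tests distinguish from uniform with negligible advantage along $I$. By iteration its output can have any polynomial length, with the same $\lambda$. In the quantum version such a generator is assumed, and ``circuit'' below means quantum circuit. Nothing else changes, because the inputs are classical and circuits can be rerun.

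We use finitely many generators. So there is $T=T(n)\leq2^{\sqrt n}$, superpolynomial along $I$, such that tests of size $T$ have advantage at most $1/T$ against each of them for large $n\in I$.

The next lemma produces a puzzle of any prescribed hardness well below $T$. Its second half uses hard-core sets and key extraction as in Refs.~\cite{Impagliazzo}. The use of a ladder of hardness levels recalls Ladner's theorem and complexity leveraging \cite{Ladner}.

\begin{lemma}[Puzzles of prescribed hardness]\label{lem:puzzle}
There are a constant $C$ and a polynomial $\ell\geq\lambda$ with the following property. Let $q=q(n)\geq n$ satisfy $\log q=o(\log T)$ along $I$. Then there is an efficient family of distributions of pairs $(z,K)$, with $|z|=\ell$ and $|K|=\lambda$, such that for large $n\in I$:
\begin{enumerate}[a)]
\item a circuit of size $q^C$ computes $K$ from $z$ with probability $1-o(1)$;
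\item tests of size $q$ have advantage at most $1/q$ between $(z,K)$ and $(z,K')$, where $K'$ is uniform and independent of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A critical hint.} Let $x$ be a uniform seed and $y=G(x)$ a pseudorandom string of length $\lambda^2+\lambda$. Let $c_1,\dots,c_\lambda$ be uniform binary $\lambda\times|y|$ matrices. For $0\leq j\leq\lambda$, hint $j$ consists of $x_1,\dots,x_j$ and the pairs $(c_i,c_iy)$ with $i>j$. Put $s=q^{C_0}$, with a large constant $C_0$ fixed below. Let $p_j$ be the largest probability with which a circuit of size $s$, given hint $j$, outputs a list containing $y$.

Clearly $p_\lambda=1$. If $y$ were uniform, a list of at most $s$ strings computed from hint $0$ would contain it with probability at most $s2^{-\lambda}$. Pseudorandomness therefore gives $p_0\leq1/2$. So for some $j$,
\begin{equation}
p_{j+1}\geq p+\zeta,\qquad p:=p_j,\quad\zeta:=1/(2\lambda).
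\end{equation}
An \emph{instance} is a sample of hint $j$, with solution $y$.

\emph{Solving a fraction $p+\zeta$.} Given an instance, withhold $(c_{j+1},c_{j+1}y)$ and run the best circuit for hint $j+1$ with both values of $x_{j+1}$. Discard the candidates that are inconsistent with the withheld pair. The lists are independent of $c_{j+1}$, so a wrong candidate survives with probability at most $2s2^{-\lambda}$. The solution survives with probability at least $p+\zeta$.

\emph{A hard fraction $1-p$.} Put $t=\lambda^4$ and $\gamma=1/(16tq)$. Let $s_0$ be a polynomial in $q$, fixed below independently of $C_0$. Start with the algorithm that outputs the empty list. As long as some circuit of size $s_0$ raises the probability of listing $y$ by at least $\gamma$, run it as well and merge the lists. This stops after at most $1/\gamma$ steps. Choose $C_0$ so that the final algorithm has size at most $s$.

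Mark an instance \emph{hard} if a run of this algorithm fails on it. This happens with probability at least $1-p$. For every circuit of size $s_0$, the probability that the instance is hard and the circuit lists $y$ is less than $\gamma$.

\emph{The puzzle.} Take $t$ independent instances with solutions $y_i$, uniform vectors $r_i$, and the bits $\beta_i=\langle r_i,y_i\rangle$ modulo $2$. Let $d=\lfloor(1-p-\zeta/2)t\rfloor$. Let $E$ and $E'$ be uniform binary matrices of sizes $d\times t$ and $\lambda\times t$. The string $z$ consists of the instances, the $r_i$, $E$, $E'$ and $E\beta$, padded to a fixed length $\ell$. The secret is $K=E'\beta$. Sampling $(z,K)$ takes polynomial time, with advice $j$ and $d$.

For a), apply the solver to each instance. By Hoeffding's inequality, with probability $1-o(1)$ it makes no error and leaves at most $(1-p-3\zeta/4)t\leq d-\lambda$ bits $\beta_i$ unknown. The corresponding columns of $E$ are linearly independent except with probability $2^{-\lambda}$. Gaussian elimination then yields $\beta$, and hence $K$.

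For b), fix a test of size $q$. For $i=1,\dots,t$ in turn, replace $\beta_i$ by a fresh uniform bit if instance $i$ is hard. Suppose that one replacement changes the acceptance probability by more than $4\gamma$. Fix the other instances, their bits and the matrices so as to preserve this. The usual conversion of a distinguisher into a predictor then gives a circuit of size $\poly(q)$ with the following property. With probability at least $2\gamma$, the instance is hard and the circuit predicts $\langle r,y\rangle$ on it with probability at least $1/2+2\gamma$ over $r$.

From such a predictor, the Goldreich--Levin algorithm \cite{GL} lists $y$ with probability at least $1/2$, using $\poly(|y|,1/\gamma)$ calls and steps. Let $s_0$ bound the size of the resulting circuit. It lists $y$ on a hard instance with probability at least $\gamma$, a contradiction.

So all the replacements together change the acceptance probability by at most $4\gamma t=1/(4q)$, for $(z,K)$ and likewise for $(z,K')$. By Hoeffding's inequality, at least $(1-p-\zeta/4)t\geq d+3\lambda$ bits have been replaced, except with probability $2^{-\lambda}$. On the corresponding columns, the $d+\lambda$ rows of $E$ and $E'$ are linearly independent except with probability $2^{-\lambda}$. In that case $K$ is uniform and independent of $z$. The total advantage is at most $1/(2q)+2^{1-\lambda}\leq1/q$.
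\end{proof}

A finite partial order embeds into the subsets of $\{1,\dots,k\}$ under reverse inclusion, by $a\mapsto\{b:a\preceq b\}$. It is therefore enough to construct families $\rho^A$, for $A\subseteq\{1,\dots,k\}$, such that $\rho^A\to\rho^B$ is feasible if $B\subseteq A$ and blocked on $I$ otherwise.

Choose $g=g(n)\to\infty$ along $I$ with $g^{k+1}\leq\log T/\log n$, and put $q_i=n^{g^i}$. Let $(z_i,K_i)$ be independent puzzles from Lemma~\ref{lem:puzzle} with $q=q_i$. Let $G_i$ be a generator with output length $w_i=2^ik\ell$. The state $\rho^A$ has $k$ independent blocks. Block $i$ is $(z_i,G_i(K_i))$ if $i\in A$, and a uniform string of the same length otherwise. The total length is $N<2^{k+1}k\ell$.

If $B\subseteq A$, add a uniformly random catalyst bitwise to the blocks in $A\setminus B$. This is an exact catalytic transition of linear size.

Otherwise take $i\in B\setminus A$. Let $M$ be the test that runs the solver on the first part of block $i$ and checks that the second part is $G_i$ of the result. It has size at most $q_i^{C+1}$ and accepts $\rho^B$ with probability $1-o(1)$. Each run of the solver is consistent with only one second part, so $\Tr M\leq2^{N-w_i}$.

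Obtain $\tau$ from $\rho^A$ by replacing $G_j(K_j)$ with an independent uniform string for all $j\in A$ with $j>i$. Since $g\to\infty$, Lemma~\ref{lem:puzzle}~b) and the security of the $G_j$ show that tests of size $q_i^{C+2}$ have negligible advantage on $(\rho^A,\tau)$ along $I$. Block $i$ of $\tau$ is uniform, so
\begin{equation}
H(\tau)\geq N-k\ell-\sum_{j<i}w_j=N-w_i+k\ell .
\end{equation}

Suppose that $\cost_\epsilon(\rho^A\to\rho^B)$ were polynomially bounded on an infinite subset of $I$, for the constant $\epsilon=2^{-k-4}$. Lemma~\ref{lem:apparent}, whose proof applies equally to classical circuits, and \eqref{eq:test} would give
\begin{equation}
N-w_i+k\ell-1\leq N-w_i+1+(3\epsilon+o(1))N .
\end{equation}
Since $3\epsilon N\leq3k\ell/8$ and $\ell\to\infty$, this is false for large $n$. The transition is therefore blocked on $I$, even at constant accuracy. This completes the proof of Theorem~\ref{thm:classical}. \qed

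\end{document}
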